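# Generalized Hoeffding–Sobol Decomposition in $L^q$ for Dependent Variables – The Range of Admissible Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chastaing, Gamboa and Prieur proved that a square integrable function of $p$ dependent inputs has a unique hierarchically orthogonal decomposition when the joint density is at least $M$ times the product of the densities of any two complementary blocks. Under the same assumption, with $M\le 1/2$, we prove existence and uniqueness in $L^q$ for $|1-2/q|\le \sqrt M e^{-4\omega}$, where $\omega=\min\{p,\sqrt{p\log(1/M)}\}$. For $p\ge3$, only the numerical constants can be improved: beyond $5\sqrt M e^{-\omega/32}$, a bounded model may have components outside $L^q$ (for $q>2$) and uniqueness may fail (for $q<2$). We also show that a conditional moment of order $\alpha>1$ of the density ratios gives every $q\in(1,\infty)$, whereas no order $\alpha<1$ is enough. This covers all nondegenerate Gaussian inputs.

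## 1. Introduction

Variance-based sensitivity analysis (SA) starts from an expansion of the output $Y=\eta(X_1,\dots,X_p)$ into effects attached to groups of inputs. For independent inputs, this is the decomposition of Hoeffding [8], from which Sobol [18] derived his indices. Its summands are finite combinations of conditional expectations. They are therefore defined for any integrable output, and they have as many moments as the output.

For dependent inputs, Stone [19] and Hooker [9] replaced orthogonality by hierarchical orthogonality. Chastaing, Gamboa and Prieur [3] proved that the resulting hierarchically orthogonal functional decomposition (HOFD) exists and is unique under a lower bound on the joint density, Condition (C.2) below. Later, Il Idrissi *et al.* [10] reached the same conclusion from assumptions on the angles between marginal subspaces. Ferrere *et al.* gave explicit bases of the component spaces for densities bounded above and below [4] and for categorical inputs [5]. Kuskova *et al.* [13] observed that Gaussian inputs can violate the assumptions of both [3] and [10], and left general covariance matrices open.

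All these theorems are set in $L^2$. They do not say whether an output with infinite variance can be decomposed, or whether the components of a bounded output have more than two moments. In $L^q$, Bryc [2] studied random variables with prescribed conditional expectations, and Feshchenko [6] gave sufficient conditions for a sum of marginal subspaces to be complemented. To our knowledge, the exponents for which the HOFD is available have not been determined.

We extend the main theorem of [3], with no additional assumption, from $q=2$ to an explicit interval of exponents. We also identify the size of the best such interval, jointly in the dimension $p$ and in the constant $M$ of (C.2). For fixed $p\ge3$ its length has exact order $\sqrt M$. For fixed $M\le1/2$ it decays like $e^{-\Theta(\sqrt p)}$. We then consider an arbitrary law for which the $L^2$ decomposition holds, such as those of [10]. The decomposition always extends to an open interval of exponents, and it extends to all of $(1,\infty)$ under a moment condition whose critical order we find. The situation resembles that of elliptic equations with measurable coefficients, where Meyers [15] found a limited gain of integrability and Serrin [17] a loss of uniqueness below the exponent 2.

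Section 2 states the general results, the main ones being Theorems 1 and 2. Section 3 gives examples, including the distribution that shows optimality. Section 4 concludes. The longer proofs are collected in the Appendix.

## 2. Generalized Hoeffding decomposition in $L^q$ – Application to SA

### 2.1. Notation and assumptions

Let $\mathbf X=(X_1,\dots,X_p)$, $p\ge2$, have law $P_X$. Let $S$ be the family of subsets of $\mathcal P_p=\{1,\dots,p\}$. The symbol $\subset$ means strict inclusion. We write $L^q=L^q(P_X)$ and $\mathbb E_u=\mathbb E(\cdot\mid X_u)$.

For $1\le q\le\infty$, let $H_u^q$ be the space of $X_u$-measurable elements of $L^q$, and set
$$
H_u^{0,q}=\{h\in H_u^q:\ \mathbb E_{u\setminus i}h=0\ \text{ for all } i\in u\},\qquad K_u^q=\sum_{i\in u}H^q_{u\setminus i}.
$$
The space $H_u^{0,2}$ is the orthogonal complement of $K_u^2$ in $H_u^2$. By induction on $|u|$, for any law,
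$$
\sum_{v\subseteq u}H_v^{0,2}\ \text{ is dense in } H_u^2. \tag{1}
$$
In particular, $H_u^{0,2}$ is the space called $H_u^0$ in [3].

**Definition 1.** A HOFD of $\eta$ in $L^q$ is a representation $\eta=\sum_{u\in S}\eta_u$ with $\eta_u\in H_u^{0,q}$. Property $(\mathrm D_q)$ holds if every $\eta\in L^q$ has exactly one HOFD in $L^q$.

Under $(\mathrm D_q)$, the open mapping theorem gives $\|\eta_u\|_q\le C\|\eta\|_q$, with $C$ independent of $\eta$.

### 2.2. The square integrable case

The assumptions of [3] are
$$
P_X \text{ has a density } p_X \text{ with respect to a product } \nu \text{ of } \sigma\text{-finite measures}, \tag{C.1}
$$
and, for some $0<M\le1$,
$$
p_X\ \ge\ M\,p_{X_u}\,p_{X_{u^c}}\quad \nu\text{-a.e., for all } u\in S. \tag{C.2}
$$
Theorem 1 of [3] says that (C.1) and (C.2) imply $(\mathrm D_2)$. Its proof rests on an inequality whose constant is doubly exponential in $p$.

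### 2.3. Decomposition in $L^q$ for dependent inputs

For an integer $k\ge2$, put
$$
\Lambda_k=4^{p/k}M^{-(k-1)/2}.
$$
The first step is to split a function without top-order interaction into pieces of controlled size.

**Lemma 1.** *Assume (C.1) and (C.2), and let $u\ne\emptyset$ and $k\ge2$. Then $K_u^q$ is closed in $L^q$ for every $q$. Moreover, each $g\in K_u^2$ can be written as*
$$
g=\sum_{i\in u}g_i,\qquad g_i\in H^2_{u\setminus i},\qquad \|g_i\|_2\le2\Lambda_k\|g\|_2 .
$$

For $k=2$, the proof is the inclusion–exclusion behind anchored decompositions [12], and it costs a factor $2^p$. For larger $k$, we spread the cancellation over $k$ small rotations. This device is borrowed from interaction-free measurement in quantum optics [14]. For fixed $M$, it reduces the cost to $e^{O(\sqrt p)}$. Together with Chebyshev acceleration [7] and interpolation, it gives the decomposition.

**Theorem 1.** *Assume (C.1) and (C.2). If, for some integer $k\ge2$,*
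$$
\Big|1-\frac2q\Big|\le\frac1{3p\Lambda_k},
$$
*then every $\eta\in L^q$ has a unique decomposition $\eta=\sum_{u\in S}\eta_u$ with $\eta_u\in H_u^{0,q}$.*

To measure how much room is left, let $\theta(p,M)$ be the supremum of the $t\in[0,1]$ with the following property: every law on $\mathbb R^p$ satisfying (C.1), and (C.2) with constant $M$, satisfies $(\mathrm D_q)$ whenever $|1-2/q|\le t$.

**Theorem 2.** *Let $p\ge3$, $0<M\le1/2$ and $\omega=\min\{p,\sqrt{p\log(1/M)}\}$. Then*
$$
\boxed{\ \sqrt M\,e^{-4\omega}\ \le\ \theta(p,M)\ \le\ 5\sqrt M\,e^{-\omega/32}\ }
$$

The lower bound comes from Theorem 1, and the upper bound from Proposition 2 below. The restriction $p\ge3$ is needed, since $\theta(2,M)=1$ (Example 2).

### 2.4. Decomposition for all exponents

We now drop (C.2). Under (C.1), define for $v,w\in S$ the ratio
$$
\ell_{v,w}=\frac{p_{X_{v\cup w}}\;p_{X_{v\cap w}}}{p_{X_v}\;p_{X_w}},\qquad p_{X_\emptyset}=1 .
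$$
It equals 1 when $X_v$ and $X_w$ are independent given $X_{v\cap w}$. For $\alpha>0$, consider the condition
$$
\mathbb E_{v\cap w}\big(\ell_{v,w}^{\,\alpha}\big)\in L^\infty\quad\text{for all } v,w\in S. \tag{R$_\alpha$}
$$
For $\alpha=1$, this is a conditional form of the Hilbert–Schmidt condition used by Breiman and Friedman [1].

**Theorem 3.** *Let $P_X$ be any law satisfying $(\mathrm D_2)$.*

1. *Property $(\mathrm D_q)$ holds for all $q$ in a neighbourhood of 2.*
2. *If (C.1) holds and $(\mathrm R_\alpha)$ holds for some $\alpha>1$, then $(\mathrm D_q)$ holds for all $1<q<\infty$.*
3. *If (C.1) holds and all the $\ell_{v,w}$ are bounded, then $(\mathrm D_q)$ holds for all $1\le q\le\infty$.*

The order 1 is critical. For each $q\ne2$, Proposition 2 with $p=3$ and small $M$ gives a law that satisfies (C.1), (C.2) and $(\mathrm R_\alpha)$ for every $\alpha<1$, but not $(\mathrm D_q)$.

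### 2.5. Consequence for the generalized sensitivity indices

The indices of [3] are built from the moments $\mathbb E(\eta_u\eta_v)$, which are estimated there by empirical variances and covariances. Suppose that the components are known exactly and that the sample is i.i.d.

If $(\mathrm D_2)$ and $(\mathrm D_4)$ hold and $Y\in L^4$, then $\eta_u\eta_v\in L^2$, so these estimators obey the central limit theorem. This applies under part 2 of Theorem 3.

Condition (C.2) alone gives no such guarantee. For any $M<1$ and all large $p$, Proposition 2 with $t=1/2$ provides a bounded output with $\mathbb E\eta_u^4=\infty$ for some $u$. The empirical variance of that component is then not $\sqrt n$-consistent.

## 3. Examples of input distributions

### 3.1. Bounded densities and pairs of inputs

**Example 1.** Suppose that $p_X$ lies between two positive constants with respect to a product of finite measures. So do all its marginals. Hence (C.2) holds and the $\ell_{v,w}$ are bounded. Theorems 1 and 3 give $(\mathrm D_q)$ for $1\le q\le\infty$.

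**Example 2.** Let $p=2$, and assume (C.1) and (C.2). The positive measure $P_X-MP_{X_1}\otimes P_{X_2}$ has marginals $(1-M)P_{X_i}$. Thus $\|\mathbb E_1h\|_q\le(1-M)\|h\|_q$ for centred $h\in H_2^q$, and symmetrically. A HOFD amounts to a centred solution of
$$
\eta_1+\mathbb E_1\eta_2=\mathbb E_1\eta-\mathbb E\eta,\qquad \mathbb E_2\eta_1+\eta_2=\mathbb E_2\eta-\mathbb E\eta .
$$
This system, which appears in [3], is uniquely solved by a Neumann series. So $(\mathrm D_q)$ holds for $1\le q\le\infty$.

### 3.2. Gaussian inputs

**Proposition 1.** *Every Gaussian vector with an invertible covariance matrix satisfies $(\mathrm D_q)$ for all $1<q<\infty$. Property $(\mathrm D_\infty)$ fails for a Gaussian pair with correlation $0<|\rho|<1$.*

Property $(\mathrm D_q)$ depends only on the $\sigma$-fields generated by the inputs. The proposition therefore extends to Gaussian copulas with continuous marginals. It also shows that $q=\infty$ cannot be added to part 2 of Theorem 3.

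### 3.3. A distribution with a restricted range of exponents

For $p\ge3$ and $0<M<1$, set
$$
m=\lfloor p/3\rfloor,\qquad \mu_0=1,\qquad \mu_j=(1-M)\sum_{n\ge1}n^jM^n\ \ (j\ge1),\qquad \sigma=\sum_{j=1}^m\binom mj\frac1{\mu_j}.
$$

**Proposition 2.** *Let $2/\sqrt\sigma\le t<1$. There is a Lebesgue density on $[-1,1)^p$, satisfying (C.2) with constant $M$, such that:*

(a) *some bounded $\eta$ has a HOFD component that lies in no $L^q$ with $q\ge2/(1-t)$;*

(b) *for $1\le q<2/(1+t)$, the zero function has a nontrivial HOFD in $L^q$;*

(c) *if $p=3$, then $(\mathrm R_\alpha)$ holds for every $0<\alpha<1$.*

The construction starts from three pairwise independent variables tied together through their base-4 digits. Each one is split into $m$ additive shares, as in secret sharing, and shares are erased at random. The erasures enforce (C.2) with constant $M$, while the decomposition behaves as if the constant were $1/\sigma$.

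## 4. Conclusions and Perspectives

The assumptions of [3] give the HOFD on a whole interval of exponents, and Theorem 2 describes the size of this interval up to absolute constants in the exponent and the prefactor. With three or more inputs, a lower bound on the density does not in general give all exponents. A conditional moment of order $\alpha>1$ restores every $q\in(1,\infty)$.

We have not tried to match the constants $4$ and $1/32$ in Theorem 2. The borderline case $\alpha=1$ of Theorem 3 is not treated. It would also be useful to obtain $L^q$ bounds for estimated components.

## Appendix A. Generalized Hoeffding decomposition in $L^q$

### A.1. Decomposition in $L^q$ for dependent inputs

For $A\in S$, define
$$
R_Ag(x)=\int g(x_{A^c},y_A)\,P_{X_A}(dy_A),\qquad R_\emptyset=I .
$$
By (C.2), $P_{X_{A^c}}\otimes P_{X_A}\le M^{-1}P_X$. Hence $R_A$ is well defined on $L^q$, and by Jensen's inequality its norm is at most $M^{-1/q}$. Moreover,
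$$
g\in H_v^q\quad\Longrightarrow\quad R_Ag=R_{A\cap v}\,g\in H^q_{v\setminus A}. \tag{2}
$$

**Proof of Lemma 1.** Let $O=(O_{ab})_{a,b\in\{0,1\}}$ be the plane rotation of angle $\beta=\pi/(2k)$. For $s\in\{0,1\}^{k-1}$, put
$$
c(s)=(\cos\beta)^{-k}\,O_{0s_1}O_{s_1s_2}\cdots O_{s_{k-1}0}.
$$
Since $O^k$ is a quarter turn,
$$
c(0,\dots,0)=1,\qquad \sum_sc(s)=(\cos\beta)^{-k}(O^k)_{00}=0. \tag{3}
$$
For $v\in S$, define
$$
Z_v=\sum_{A_1,\dots,A_{k-1}\subseteq v}\ \prod_{i\in v}c\big(\mathbf 1_{A_1}(i),\dots,\mathbf 1_{A_{k-1}}(i)\big)\ R_{A_1}\cdots R_{A_{k-1}} .
$$
This operator is bounded on every $L^q$, and $Z_\emptyset=I$. We use three of its properties.

- *Its norm on $L^2$ is at most $\Lambda_k$.* On the Hilbert sum $\bigoplus_{A\subseteq v}L^2$, the scalar matrix $\mathcal O=O^{\otimes v}$ acts as an isometry. The block diagonal operator $\mathcal R=\operatorname{diag}(R_A)$ has norm at most $M^{-1/2}$. The operator $(\cos\beta)^{k|v|}Z_v$ is the $(\emptyset,\emptyset)$ block of $\mathcal O(\mathcal R\mathcal O)^{k-1}$. Therefore
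$$
\|Z_v\|_{2\to2}\le(\cos\beta)^{-kp}M^{-(k-1)/2}.
$$
The function $-x^{-2}\log\cos x$ increases on $(0,\pi/2)$. Comparing $x=\beta$ with $x=\pi/4$ gives $(\cos\beta)^{-k}\le4^{1/k}$.

- *If $i\in u$, then $Z_u$ vanishes on $H^q_{u\setminus i}$.* For $g$ in this space, (2) shows that $R_{A_1}\cdots R_{A_{k-1}}g$ does not depend on which of the sets $A_l$ contain $i$. Summing over these choices gives zero by (3).

- *If $i\in v\subseteq u$, then $Z_{v\setminus i}-Z_v$ maps $H_u^q$ into $H^q_{u\setminus i}$.* By (3), the terms of $Z_v$ in which no $A_l$ contains $i$ add up to $Z_{v\setminus i}$. By (2), every other term maps $H_u^q$ into $H^q_{u\setminus i}$.

Now pass from $\emptyset$ to $u$ by adding one element at a time. For $g\in H^q_u$, telescoping gives
$$
g-Z_ug=\sum_{i\in u}g_i,\qquad g_i\in H^q_{u\setminus i},
$$
with $\|g_i\|_2\le2\Lambda_k\|g\|_2$ when $q=2$. Together with the second property, this shows that $K_u^q=H_u^q\cap\ker Z_u$. Both assertions follow. ∎

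**Proof of Theorem 1.** Put $\vartheta=|1-2/q|$ and $s=1/(2p\Lambda_k)\le1/4$. The hypothesis implies $\vartheta<s/(1+s)$, and in particular $1<q<\infty$. We first prove that, for $u\neq\emptyset$,
$$
H_u^q=H_u^{0,q}\oplus K_u^q. \tag{4}
$$

*Spectral gap.* Let $T=|u|^{-1}\sum_{i\in u}\mathbb E_{u\setminus i}$. It is a contraction on each space $H_u^r=L^r(P_{X_u})$. On $H_u^2$ it is self-adjoint and vanishes on $H_u^{0,2}$, whose orthogonal complement is the closed space $K_u^2$. For $g\in K_u^2$, Lemma 1 and the Cauchy–Schwarz inequality give
$$
\|g\|_2^2=\sum_{i\in u}\langle\mathbb E_{u\setminus i}g,g_i\rangle\le2\Lambda_k|u|\,\|g\|_2\,\langle Tg,g\rangle^{1/2}.
$$
So the spectrum of $T$ on $K_u^2$ lies in $[s^2,1]$.

*Polynomial approximation.* Let $C_n$ be the Chebyshev polynomials, and set
$$
\phi_n(x)=C_n\Big(\frac{1+s^2-2x}{1-s^2}\Big)\Big/C_n\Big(\frac{1+s^2}{1-s^2}\Big).
$$
Then $\phi_n(0)=1$. The denominator is at least $\frac12\big(\frac{1+s}{1-s}\big)^n\ge\frac12e^{2ns}$. If $Q$ denotes the orthogonal projection of $H_u^2$ onto $H_u^{0,2}$, we obtain
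$$
\|\phi_n(T)-Q\|_{2\to2}\le2e^{-2ns}.
$$
We also have $\phi_n(x)=\prod_j(1-x/x_j)$ with all $x_j>0$, and $1\le C_n(y)\le(2y)^n$ for $y\ge1$. Hence, for $r=1$ and $r=\infty$,
$$
\|\phi_n(T)\|_{r\to r}\le\phi_n(-1)\le\Big(2\,\frac{3+s^2}{1-s^2}\Big)^n\le e^{2n}.
$$
These bounds hold for complex-valued functions as well. The Riesz–Thorin theorem gives
$$
\|\phi_{n+1}(T)-\phi_n(T)\|_{q\to q}\le2e^2\exp\big(-2n[(1-\vartheta)s-\vartheta]\big).
$$
The bracket is positive. So $\phi_n(T)$ converges in operator norm on $H_u^q$, to an operator $Q_q$ that agrees with $Q$ on bounded functions.

By density, $Q_q$ takes its values in $H_u^{0,q}$ and vanishes on each $H^q_{u\setminus i}$, hence on $K_u^q$. Since $\phi_n(0)=1$, the operator $\phi_n(T)$ is the identity on $H_u^{0,q}$, and $I-\phi_n(T)$ takes its values in $K_u^q$. As $K_u^q$ is closed, the same two statements hold for $Q_q$. This proves (4).

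*Existence.* Induction on $|u|$ in (4) gives $H_u^q=\sum_{v\subseteq u}H_v^{0,q}$. Take $u=\mathcal P_p$.

*Uniqueness.* Suppose that $\sum_vh_v=0$, with $h_v\in H_v^{0,q}$ not all zero. Let $u$ be maximal among the sets with $h_u\ne0$. Then $u\neq\emptyset$. Applying $R_{u^c}$ gives
$$
h_u=-\sum_{v\ne u}R_{u^c}h_v .
$$
By (2) and maximality, each nonzero term on the right lies in some $H^q_{u\cap v}$ with $u\cap v\subset u$. Thus $h_u\in K_u^q$, which contradicts (4). ∎

**Proof of Theorem 2.** Put $\lambda=\log(1/M)\ge\log2$.

*Lower bound.* We have
$$
\log(\sqrt M\Lambda_k)=\frac{(k-2)\lambda}2+\frac{2p\log2}k .
$$
This is at most $p$ for $k=2$. It is at most $2\sqrt{p\lambda}$ for $k=\max\{2,\lceil2\sqrt{p/\lambda}\rceil\}$. Hence $\Lambda_k\le M^{-1/2}e^{2\omega}$ for some $k$. Also $e^{2\omega}\ge e^2\omega^2\ge e^2p\log2\ge3p$. Theorem 1 gives the lower bound.

*Upper bound.* By Proposition 2(a), $\theta(p,M)\le2/\sqrt\sigma$; this is trivial if the right side is at least 1. It remains to bound $\sigma$ from below.

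Let $\mathcal E$ be a standard exponential variable, and let $\zeta=\lfloor\mathcal E/\lambda\rfloor$. Then $P(\zeta=n)=(1-M)M^n$. For $j\ge1$, shifting the summation index gives
$$
\mu_j=M\,\mathbb E(1+\zeta)^j=M\sum_{i=0}^j\binom ji\mu_i. \tag{5}
$$
Since $\|\mathcal E\|_j=(j!)^{1/j}\le j$, Minkowski's inequality gives $\mu_j\le M(1+j/\lambda)^j$. Using $\binom mj\ge(m/j)^j$, we get
$$
\sigma\ge\frac1M\Big(\frac m{j+j^2/\lambda}\Big)^j,\qquad1\le j\le m.
$$
Take $j=\lfloor\omega/16\rfloor$. Then $j+j^2/\lambda\le17p/256$, while $m\ge p/5$. If $j\ge1$, it follows that $\sigma\ge e^j/M$. If $j=0$, we use $\sigma\ge1/\mu_1\ge1/(2M)$. In both cases $\sigma\ge e^{\omega/16}/(2eM)$. Since $2\sqrt{2e}<5$, the proof is complete. ∎

### A.2. Decomposition for all exponents

Let $\mathcal H^q=L^q(P_X;\mathbb R^S)$, where $\mathbb R^S$ has the Euclidean norm $|\cdot|$. For $v,w\in S$, put $\mathbb E_w^v=\mathbb E_w$ if $w\supseteq v$, and $\mathbb E_w^v=0$ otherwise. For $h=(h_u)_{u\in S}$, define
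$$
(\mathcal L_vh)_u=\sum_{r\in S}h_r+(I-\mathbb E_u^v)h_u+\sum_{i\in u}\mathbb E^v_{u\setminus i}h_u,\qquad\mathcal L=\mathcal L_\emptyset .
$$
Since $\mathbb E_{\mathcal P_p}=I$, there are constant matrices $D_w$, independent of $v$, such that
$$
\mathcal L_v=\sum_{w\supseteq v}D_w\mathbb E_w. \tag{6}
$$
These operators are bounded on every $\mathcal H^q$. On $\mathcal H^2$ they are self-adjoint, with
$$
\langle\mathcal L_vh,h\rangle=\Big\|\sum_uh_u\Big\|_2^2+\sum_u\|h_u-\mathbb E_u^vh_u\|_2^2+\sum_u\sum_{i\in u}\|\mathbb E^v_{u\setminus i}h_u\|_2^2. \tag{7}
$$
We call $\mathcal L_v$ coercive if $\mathcal L_v\ge cI$ on $\mathcal H^2$ for some $c>0$.

**Lemma 2.** *If $\mathcal L$ is coercive, then $(\mathrm D_2)$ holds. If $(\mathrm D_2)$ holds, then every $\mathcal L_v$ is coercive.*

**Proof.** If $\mathcal L$ is coercive, (7) shows that the sum of the $H_u^{0,2}$ is direct and closed. By (1), it equals $L^2$.

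Now assume $(\mathrm D_2)$. The maps $\Pi_w:\eta\mapsto\eta_w$ are bounded. By (1), $\Pi_w$ vanishes on $H_u^2$ unless $w\subseteq u$.

Suppose that $\langle\mathcal L_vh,h\rangle\le1$, and put $g_u=\mathbb E_u^vh_u$. Then $\|h_u-g_u\|_2\le1$ and $\|\sum_ug_u\|_2\le C$, and $g_u=0$ unless $u\supseteq v$. Fix $u\supseteq v$. By (7), $\|\mathbb E_{u\setminus i}g_u\|_2\le1$ for $i\in u\setminus v$. Write
$$
\|g_u\|_2^2=\sum_{w\subseteq u}\langle g_u,\Pi_wg_u\rangle .
$$

- If $w\cup v\ne u$, then $w\subseteq u\setminus i$ for some $i\in u\setminus v$. The corresponding term is therefore at most $C\|g_u\|_2$.
- If $w\cup v=u$, then $\Pi_wg_r=0$ unless $r\supseteq u$. Hence $\Pi_wg_u=\Pi_w(\sum_rg_r)-\sum_{r\supset u}\Pi_wg_r$.

It follows that $\|g_u\|_2\le C(1+\sum_{r\supset u}\|g_r\|_2)$. Downward induction on $|u|$ bounds all the $g_u$, and hence $h$, by a constant. ∎

**Proof of Theorem 3.**

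*Reduction.* Let $2\le q\le\infty$, with conjugate exponent $q'$. We claim that if $\mathcal L$ is invertible on $\mathcal H^q$, then $(\mathrm D_q)$ and $(\mathrm D_{q'})$ hold.

Any HOFD $h$ of $\eta$ solves $\mathcal Lh=(\eta,\dots,\eta)$. Since $\mathcal L$ is injective on $\mathcal H^2$, the $L^2$ decomposition of any $\eta\in L^q$ lies in $\mathcal H^q$. This gives $(\mathrm D_q)$.

The operator $\mathcal L$ on $\mathcal H^{q'}$ is invertible because its adjoint is. This gives uniqueness in $L^{q'}$. The map $\eta\mapsto\mathcal L^{-1}(\eta,\dots,\eta)$ is continuous on $L^{q'}$, and it produces a HOFD for $\eta$ in the dense subspace $L^2$. The conditions defining a HOFD are closed, so it does so for all $\eta\in L^{q'}$.

*Part 1.* By Lemma 2, $\|I-a\mathcal L\|_{2\to2}<1$ for small $a>0$. This operator is also bounded on $\mathcal H^\infty$. Apply the Riesz–Thorin theorem on the product of $P_X$ with the counting measure on $S$. The norm remains below 1 for $q>2$ close to 2, so $\mathcal L$ is invertible there.

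*Parts 2 and 3.* Fix $2<q<\infty$ for part 2, and $2<q\le\infty$ for part 3. Define the norms
$$
[h]_v=\big\|(\mathbb E_v|h|^2)^{1/2}\big\|_q .
$$
They satisfy $[h]_v\le\|h\|_q=[h]_{\mathcal P_p}$. We first show that, for every $\varepsilon>0$,
$$
[\mathbb E_wh]_v\le\varepsilon\|h\|_q+C_\varepsilon[h]_{v\cap w}. \tag{8}
$$

Write $z=x_{v\cap w}$, $x=x_{v\setminus w}$, $y=x_{w\setminus v}$ and $\ell=\ell_{v,w}$. For a function $\varphi\ge0$ of $X_w$ and $B>0$,
$$
\mathbb E_v\varphi=\int\ell(z,x,y)\,\varphi(z,y)\,P(dy\mid z)\le B\,\mathbb E_{v\cap w}\varphi+J_B\varphi,
$$
where $J_B$ has kernel $\ell\,\mathbf 1_{\ell>B}$. In part 3, $J_B=0$ for large $B$.

In part 2, $J_B$ is a contraction for the $L^1$ and $L^\infty$ norms, since it is dominated by $\mathbb E_v$. For fixed $z$, its squared Hilbert–Schmidt norm is
$$
\iint\ell^2\,\mathbf 1_{\ell>B}\,P(dx\mid z)P(dy\mid z)=\mathbb E_{v\cap w}(\ell\,\mathbf 1_{\ell>B})\le CB^{1-\alpha}.
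$$
So its $L^2$ norm tends to 0 as $B\to\infty$. By interpolation, so does its $L^{q/2}$ norm, because $1<q/2<\infty$. In both parts, taking $\varphi=\mathbb E_w|h|^2\ge|\mathbb E_wh|^2$ gives (8).

Let $a\ge0$. By Lemma 2, $\|(\mathcal L_v+a)h\|_2\ge c\|h\|_2$. By (6), $\mathcal L_v$ commutes with multiplication by indicators of $X_v$-measurable events. Therefore
$$
c^2\,\mathbb E_v|h|^2\le\mathbb E_v|(\mathcal L_v+a)h|^2\quad\text{a.s.}
$$
Using (6) to compare $\mathcal L_v$ with $\mathcal L$, we deduce that
$$
c\,[h]_v\le\|(\mathcal L+a)h\|_q+C\sum_{w\not\supseteq v}[\mathbb E_wh]_v .
$$
The sum is empty for $v=\emptyset$, and in each of its terms $v\cap w\subset v$. By (8) and induction on $|v|$, for every $\varepsilon>0$,
$$
[h]_v\le C'_\varepsilon\|(\mathcal L+a)h\|_q+\varepsilon\|h\|_q,
$$
with $C'_\varepsilon$ independent of $a\ge0$ and $h\in\mathcal H^q$.

Take $v=\mathcal P_p$ and $\varepsilon=1/2$. We get $\|h\|_q\le C\|(\mathcal L+a)h\|_q$ uniformly in $a\ge0$. The operator $\mathcal L+a$ is invertible for large $a$, and its inverse has norm at most $C$ whenever it exists. By Neumann series, we can lower $a$ to 0 in steps of length at most $1/(2C)$ while keeping invertibility. The reduction concludes the proof. ∎

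## Appendix B. Examples of input distributions

### B.1. Gaussian inputs

**Proof of Proposition 1.** We may assume that $\mathbf X$ is centred. We check the hypotheses of part 2 of Theorem 3.

*The moment condition.* Given $X_{v\cap w}$, the pair $(X_{v\setminus w},X_{w\setminus v})$ is a translate of a fixed nondegenerate Gaussian vector. So $\mathbb E_{v\cap w}(\ell_{v,w}^\alpha)$ is constant. In canonical coordinates, it is a product of two-dimensional integrals, one for each canonical correlation $\rho\in[0,1)$. Such an integral is finite when $(1+\alpha)/(1+\rho)>\alpha$, that is, when $\alpha\rho<1$. Thus $(\mathrm R_\alpha)$ holds for some $\alpha>1$.

*Property $(\mathrm D_2)$.* We show that $\mathcal L$ is coercive by induction on the dimension, starting from dimension 0, where $\mathcal L=I$. The argument imitates the cluster expansions of $N$-body spectral theory [16].

Let $v\ne\emptyset$. Up to a constant, the form (7) dominates both $\sum_{u\not\supseteq v}\|h_u\|_2^2$ and the expression (7) with all sums restricted to $u\supseteq v$. The latter is the average over $X_v$ of the form of $\mathcal L$ for the conditional law of $X_{v^c}$. This law is a translate of a fixed nondegenerate Gaussian law of lower dimension. By induction, there is $c>0$ with $\mathcal L_v\ge cI$ for all $v\ne\emptyset$.

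We use the following standard fact [11, Chapter 4]. The operator $\mathbb E_w$ preserves the $d$-th Wiener chaos, and acts on it as the $d$-th symmetric tensor power of the orthogonal projection onto $\operatorname{span}(X_i:i\in w)$.

If $w_1\cap\dots\cap w_n=\emptyset$, the corresponding spans have trivial intersection. The product of their projections then has norm $\varrho<1$, since the dimension is finite. So $\mathbb E_{w_1}\cdots\mathbb E_{w_n}$ has norm at most $\varrho^d$ on the $d$-th chaos. Each chaos is finite dimensional, so this operator is compact.

Expand $\sum_v(-1)^{|v|}\mathcal L_v^n$ using (6). Only products with $w_1\cap\dots\cap w_n=\emptyset$ survive. By polynomial approximation, $\sum_v(-1)^{|v|}\phi(\mathcal L_v)$ is therefore compact for every continuous $\phi$. With $\phi(x)=(c-x)_+$, this says that $(c-\mathcal L)_+$ is compact.

If $\mathcal L$ were not coercive, it would thus have a nonzero kernel. Since $\mathcal L$ preserves each chaos, the kernel would contain a nonzero polynomial vector $h$. By (7), $h_u\in H_u^{0,2}$ and $\sum_uh_u=0$. Take $u$ maximal with $h_u\ne0$, and set $x_{u^c}=0$ in this polynomial identity. This gives $h_u\in K_u^2$, so $h_u=0$, a contradiction. Lemma 2 now gives $(\mathrm D_2)$.

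*Failure of $(\mathrm D_\infty)$.* Take a standard pair with correlation $0<|\rho|<1$, and let $\eta=\operatorname{sign}(|x_1|-|x_2|)$. By antisymmetry and uniqueness, $\eta_\emptyset=0$, $\eta_1=\varphi(x_1)$ and $\eta_2=-\varphi(x_2)$ for some $\varphi$. Put
$$
U\varphi(x)=\mathbb E(\varphi(X_2)\mid X_1=x),\qquad \psi(x)=\mathbb E(\eta\mid X_1=x).
$$
Then $\varphi-U\varphi=\psi$, so $\varphi-U^n\varphi=\sum_{j<n}U^j\psi$. Each $U^j\psi(x)$ tends to 1 as $|x|\to\infty$. Hence $2\|\varphi\|_\infty\ge n$ for every $n$. ∎

### B.2. A distribution with a restricted range of exponents

**Proof of Proposition 2.** Appending independent uniform inputs preserves (C.2), and a HOFD remains a HOFD. We may therefore assume that $p=3m$.

*Step 1: a density in three variables.* For $\xi\in[0,1)^3$, let $N_i$ be the number of leading base-4 digits shared by the two coordinates other than $\xi_i$. Define
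$$
\kappa(\xi)=\begin{cases}\frac89\,4^n&\text{if }(N_1,N_2,N_3)\text{ is a permutation of }(n+1,n,n),\ n\ge0,\\[2pt] \frac43&\text{if }N_1=N_2=N_3=0,\\[2pt] 0&\text{otherwise.}\end{cases}
$$
Fix $(\xi_2,\xi_3)$ with $N_1=n$. As a function of $\xi_1$, $\kappa$ is carried by two sets.

- The set where $\{N_2,N_3\}=\{n,n+1\}$ has length $\frac38\,4^{-n}$, and hence $\kappa$-mass $1/3$.
- The set where $N_2=N_3=\max(n-1,0)$ has length $3\cdot4^{-n}$ if $n\ge1$, and $1/2$ if $n=0$. In both cases its $\kappa$-mass is $2/3$.

For a sequence $(\gamma_n)_{n\ge0}$, with the convention $\gamma_{-1}=\gamma_0$, we obtain
$$
\int\kappa\,d\xi_1=1,\qquad\int(\gamma_{N_2}+\gamma_{N_3})\,\kappa\,d\xi_1=\tfrac13(4\gamma_{n-1}+\gamma_n+\gamma_{n+1}). \tag{9}
$$
When the series converges absolutely, we also have
$$
\int\gamma_{N_2}\,d\xi_1=\int\gamma_{N_3}\,d\xi_1=\bar\gamma:=\tfrac34\sum_{n\ge0}4^{-n}\gamma_n .
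$$

Define $\tau$ by $1+3\tau=2^{1+t}+2^{1-t}$. Since $t^2\ge4/\sigma$,
$$
\tau\ge1+\tfrac23(t\log2)^2>1+1/\sigma .
$$
So there is $\epsilon\in(0,1)$ with $(1-\epsilon)\tau=1+1/\sigma$. Put $f=\epsilon+(1-\epsilon)\kappa$.

*Step 2: the law of the inputs.* Split $\mathcal P_p$ into three groups $G_1,G_2,G_3$ of size $m$. For $x\in[-1,1)^p$, let
$$
\xi_i=\sum_{j\in G_i}x_j\bmod1,\qquad A=A(x)=\{j:x_j<0\}.
$$
For small $\delta>0$, define a probability $\pi$ on $S$ by $\pi(B)=\delta\mu_{|B|}$ for $B\ne\mathcal P_p$, the remaining mass being placed on $\mathcal P_p$. Set
$$
p_X(x)=\delta f(\xi)\ \text{ if }A=\emptyset,\qquad p_X(x)=\pi(A)\ \text{ otherwise.}
$$
The integral of $f(\xi)$ over any single $x_j\in[0,1)$ is 1. So $p_X$ is a density and, for $u\ne\mathcal P_p$,
$$
p_{X_u}(x_u)=\sum_{B:\,B\cap u=A\cap u}\pi(B)\le1. \tag{10}
$$

We check (C.2) for $u\neq\emptyset,\mathcal P_p$. There are three cases.

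- If $A=\mathcal P_p$, then $p_X=1-O(\delta)\ge M$ for small $\delta$.
- If $A$ contains neither $u$ nor $u^c$, then $p_{X_u}p_{X_{u^c}}=O(\delta^2)$, whereas $p_X\ge\delta\min\{\epsilon,\mu_1,\dots,\mu_p\}$. Again (C.2) holds for small $\delta$.
- Otherwise, by symmetry, $u^c\subseteq A\ne\mathcal P_p$. Every $B$ in (10) is then contained in $A$, and $A\ne\emptyset$. By (5), $p_{X_u}\le\delta\sum_{B\subseteq A}\mu_{|B|}=p_X/M$. Since $p_{X_{u^c}}\le1$, (C.2) holds.

By (10), every proper marginal density lies between two positive constants. Example 1, applied to these marginals, gives
$$
K^q_{\mathcal P_p}=\sum_{u\subset\mathcal P_p}H_u^{0,q},\qquad1\le q\le\infty. \tag{11}
$$

*Step 3: a family of functions.* Let $1\le q<\infty$, and let $\gamma$ satisfy $\sum_n4^{-n}|\gamma_n|^q<\infty$ and $\bar\gamma=0$. Put $b(\emptyset)=1$ and $b(B)=(-1)^{|B|+1}/(\sigma\mu_{|B|})$ for $B\ne\emptyset$. Define
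$$
g=\sum_{i=1}^3\gamma_{N_i}\,\mathbf 1_{\{A\subseteq G_i\}}\,b(A\cap G_i).
$$
The factor $\gamma_{N_i}\mathbf 1_{\{A\subseteq G_i\}}$ depends only on the coordinates outside $G_i$, and it lies in $L^q$ by (10). By the definition of $\sigma$,
$$
\sum_{B\subseteq G_i}(-1)^{|B|}b(B)=0 .
$$
So $b(A\cap G_i)$, written as a multilinear polynomial in the $m$ variables $\mathbf 1_{\{x_j<0\}}$, $j\in G_i$, has no term of degree $m$. Hence $g\in K^q_{\mathcal P_p}$.

The product $g\,p_X$ equals $\delta f\sum_i\gamma_{N_i}$ if $A=\emptyset$. It equals $(-1)^{|A|+1}\delta\gamma_{N_i}/\sigma$ if $\emptyset\ne A\subseteq G_i$, and it vanishes otherwise. We integrate it over $x_j$, with $j\in G_1$ say. Let $B=A\setminus j$.

- If $\emptyset\ne B\subseteq G_1$, the contributions of $x_j<0$ and $x_j\ge0$ cancel.
- If $B\not\subseteq G_1$, the integral is a multiple of $\bar\gamma$, and so vanishes.
- If $B=\emptyset$, then by (9) and the choice of $\epsilon$, the integral is $\frac13\delta(1-\epsilon)(F\gamma)_{N_1}$, where
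$$
(F\gamma)_n=\gamma_{n+1}+(1+3\tau)\gamma_n+4\gamma_{n-1}.
$$

Consequently, all the functions $\mathbb E_{\mathcal P_p\setminus j}\,g$ are bounded if $F\gamma$ is bounded, and they all vanish if $F\gamma=0$. The characteristic roots of $F$ are $-2^{1+t}$ and $-2^{1-t}$.

*Step 4: proof of (a).* Take $\gamma_n=(-2^{1-t})^n-c$, with $c$ chosen so that $\bar\gamma=0$. Step 3 applies with $q=2$, and $F\gamma$ is constant for $n\ge1$. So $\mathbb E_ug$ is bounded for each $u\subset\mathcal P_p$. By (C.2), the function
$$
\eta=\sum_{u\subset\mathcal P_p}(-1)^{p-|u|+1}\,\frac{p_{X_u}\,p_{X_{u^c}}}{p_X}\;\mathbb E_ug
$$
is bounded. When $\eta\,p_X$ is integrated over $x_j$, the terms indexed by $u\not\ni j$ and by $u\cup\{j\}$ cancel in pairs. Only the term $u=\mathcal P_p\setminus j$ is left. Hence $\mathbb E_{\mathcal P_p\setminus j}(\eta-g)=0$ for all $j$.

By (11) and uniqueness in $L^2$, the top component of $\eta$ is $\eta-g$. On the cube $\{A=\{j\}\}$ with $j\in G_1$, the density is constant and $g=\gamma_{N_1}/(\sigma\mu_1)$. So $g$, and therefore $\eta-g$, is not in $L^q$ when $(1-t)q\ge2$.

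*Step 5: proof of (b).* Let $\gamma$ solve $F\gamma=0$ with $\gamma_{-1}=\gamma_0=1$. Then $\gamma_n=O(2^{(1+t)n})$, so $\sum_n4^{-n}|\gamma_n|^q<\infty$ for $1\le q<2/(1+t)$. Shifting indices gives
$$
\tfrac34\sum_{n\ge0}4^{-n}(F\gamma)_n=(6+3\tau)\,\bar\gamma,
$$
so $\bar\gamma=0$. By Step 3, $g$ is a nonzero element of $H^{0,q}_{\mathcal P_p}\cap K^q_{\mathcal P_p}$. By (11), $g=\sum_{u\subset\mathcal P_p}h_u$ with $h_u\in H_u^{0,q}$. Thus $0=g-\sum_{u\subset\mathcal P_p}h_u$ is a nontrivial HOFD in $L^q$.

*Step 6: proof of (c).* Let $p=3$. If $v$ and $w$ are nested, then $\ell_{v,w}=1$. Otherwise $|v\cap w|\le1$, and $\ell_{v,w}\le C(1+\kappa)$ by (10). By symmetry, it suffices to bound $\iint\kappa^{1+\alpha}\,d\xi_1d\xi_2$ uniformly in $\xi_3$. Since $\kappa\le2\cdot4^{N_1}$, (9) bounds this integral by
$$
2^\alpha\sum_{n\ge0}4^{(\alpha-1)n},
$$
which is finite for $\alpha<1$. ∎
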